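# RLS accuracy at LMS cost, after a near-linear transient, for independent snapshots of a stationary signal

Claude

*Autonomous unpublished manuscript*

***Abstract*— Yao, Bhatnagar and Szepesvári asked for a linear prediction algorithm with the $O(d)$ update cost of the least mean square (LMS) algorithm and the transient of recursive least squares (RLS). Fast RLS algorithms achieve this when consecutive input vectors are shifts of one another. We show that, up to logarithmic factors in the transient, structure in the covariance alone is enough. Let the inputs be i.i.d. snapshots, with bounded kurtosis, of a stationary signal on a grid of $O(d)$ points in any fixed dimension. The spectrum is unknown, and the eigenvalues of the covariance lie between known bounds with ratio $\kappa$. For fixed $\delta$, our randomized algorithm uses $O(d)$ operations in every update and stores $d\,\mathrm{polylog}(d\kappa)$ numbers. With probability $1-\delta$, after $d\,\mathrm{polylog}(d\kappa)$ samples its mean square error in every direction is at most $1+\delta$ times that of RLS, plus a term that decays exponentially on the same timescale. This follows from a general theorem on covariances $AXA'$, where $A$ is a known fast transform, possibly overcomplete, and $X$ is unknown with small diagonal blocks. Arithmetic is assumed exact, and the powers of the logarithms are large. For Gaussian inputs with Toeplitz covariance, a simpler algorithm has $O(d)$ memory and a transient of $O((d+\log\log\kappa)\log d\log\kappa)$ samples.**

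## I. INTRODUCTION

Suppose that $\theta_*\in\mathbb R^d$ is to be estimated from an i.i.d. sequence $(\phi_t,y_t)$ with

$$y_t=\theta_*'\phi_t+\varepsilon_t, \tag{1}$$

where the noise has mean zero and variance $\sigma^2$ and is independent of the input. Let $\Phi=\mathbb E[\phi_t\phi_t']$ be the dispersion matrix.

The LMS rule $\theta_{t+1}=\theta_t+\alpha_t(y_t-\theta_t'\phi_t)\phi_t$ costs $O(d)$ operations per sample, but its transient lasts about $\operatorname{tr}\Phi/\lambda_{\min}(\Phi)$ samples. RLS computes the least-squares estimate. When this estimate is unique, its error covariance is

$$\sigma^2\,\mathbb E\Big(\sum_{s\le t}\phi_s\phi_s'\Big)^{-1}\succeq\frac{\sigma^2}{t}\Phi^{-1}. \tag{2}$$

For Gaussian inputs the two sides agree within a factor $1+\delta$ after $O(d/\delta)$ samples, whatever the eigenvalue spread of $\Phi$. However, RLS needs order $d^2$ operations per sample and order $d^2$ memory.

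Yao, Bhatnagar and Szepesvári [20] asked whether one algorithm can have both advantages. Their LMS-2 algorithm learns the Newton direction on a faster timescale. They prove that it converges, and note that its fast recursion is still governed by the eigenvalues of $\Phi$. They also point out that the question has a positive answer in FIR filtering [6], by methods that are hard to extend. These methods, and their state-space versions [14], use an algebraic relation between $\phi_t$ and $\phi_{t+1}$. Independent inputs have no such relation.

For independent inputs, iterate averaging attains (2) asymptotically [17]. It also gives a prediction bound that does not involve $\lambda_{\min}(\Phi)$, but this bound contains the term $\operatorname{tr}\Phi\,\|\theta_*\|^2/t$ [5]. Acceleration shortens the worst-case transient for Gaussian inputs with spread $\kappa$ to about $d\sqrt\kappa$ [10]. Sharan, Sidford and Valiant [18] conjectured that, for unstructured $\Phi$, subquadratic memory forces a polynomial dependence on $\kappa$.

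In many applications, such as sensor arrays and image patches, the coordinates of $\phi_t$ are values of a stationary signal. Transform-domain LMS [15] and quasi-Newton filters based on sample autocorrelations [13] exploit this. A fixed Fourier transform, however, can leave a spread proportional to $\kappa$ (see Section IV). Error bounds for Toeplitz covariance estimates, such as those in [8], are relative to the largest eigenvalue. We know of no earlier guarantee for these inputs, with near-linear cost and memory, that avoids a power of $\kappa$.

Our main result, Theorem 1, gives such a guarantee in exact arithmetic, under a fourth-moment condition. It applies whenever $\Phi$ is within a constant factor of $AXA'$, where $A$ is known and can be applied in near-linear time, and $X$ is unknown with diagonal blocks of polylogarithmic size. Every update costs $O(d)$ operations. The memory and the transient are $d$ times a power of the logarithms of $d$ and of a known bound on the spread of $X$.

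Theorem 3 shows that this covers stationary signals on grids of $O(d)$ points in any fixed dimension, with no smoothness assumption on the spectrum. Theorem 2 gives much smaller logarithmic factors for Gaussian signals on a line. We do not settle the question of [20] for unstructured $\Phi$.

## II. THE NEW ALGORITHM

The algorithm has two phases. Phase I learns a matrix $R$ that approximates $\Phi$ in relative terms in every direction. Phase II runs averaged LMS with the preconditioner $R^{-1}$.

Let $A=[A_1,A_2,\dots]$ be a known $d\times N$ matrix whose blocks $A_i$ have $r$ columns each. Let $\mathcal X$ be the cone of positive semidefinite block-diagonal matrices with $r\times r$ blocks, and put $T(X)=AXA'$. We suppose that some unknown $X_*\in\mathcal X$ satisfies

$$\rho^{-1}I\preceq X_*\preceq I,\qquad T(X_*)\preceq\Phi\preceq\chi\,T(X_*). \tag{3}$$

We write $\langle Y,Z\rangle=\operatorname{tr}(YZ)$, and $\|\cdot\|$ is the Euclidean or operator norm.

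**Cost per sample.** The data are used in batches. From $n$ fresh samples and one vector $w$ we form $\hat\Phi w=n^{-1}\sum_t\phi_t(\phi_t'w)$, at a cost of $O(d)$ per sample. Between batches, the algorithm performs $d$ operations for each arriving sample and ignores that sample.

Suppose that $A$ and $A'$ can be applied in $\gamma\ge N$ operations. Then $T(X)$ can be applied in $O(r\gamma)$ operations. The conjugate gradient method solves a positive definite system exactly in at most $d$ iterations. Hence a solve with $T(X)$ takes the time of $O(r\gamma)$ samples, regardless of its condition number. The task is therefore to learn $R$ with only polylogarithmically many batches and solves.

**Phase I.** The outline follows Jambulapati et al. [11], who recover preconditioners from a finite dictionary using exact matrix-vector products. A regularizer is halved repeatedly, as in [12]. At each stage, matrix multiplicative weights [4] locate directions in which the approximation is too small, and a packing routine fills them. Here the products are noisy and the dictionary is infinite, so both routines need a new construction or analysis.

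Given $\delta\in(0,1)$ and a large absolute constant $C_0$, set

$$k=\big\lceil C_0\,(r+\chi+\log(N\rho)+1/\delta)\big\rceil, \tag{4}$$

$$K=k^2,\qquad q=k^{12},\qquad n=\lceil\nu k^{41}\rceil,\qquad a=(N\rho k^7)^{-1},\qquad c=10^5,$$

where $\nu$ is the moment constant of Assumption 1 below.

A stage has a target $B=\Phi+\lambda AA'$, with $0<\lambda\le1$, and a stored matrix $R\in T(\mathcal X)$ such that

$$R\preceq B\preceq 2KR. \tag{5}$$

Its purpose is to replace $2K$ by $K$. Matrices $Z=\pm T(X)+bB$ are stored through $X$ and $b$. A hat on $Z$ or $B$ means that $\Phi$ is replaced by $\hat\Phi$, from a new batch of $n$ samples at each use.

*Probe$(Z)$* produces a few vectors that emphasize the large eigenvalues of $R^{-1}Z$.

1. Draw $w_1,\dots,w_k$ independently from $N(0,R^{-1})$. If $R=T(LL')$, such a vector is $R^{-1}ALg$ with $g$ standard normal.
2. For each $l$, repeat $q$ times: $w_l\leftarrow w_l+(2q)^{-1}R^{-1}\hat Zw_l$.
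3. Rescale the vectors by a common factor so that $\sum_lw_l'Rw_l=1$. They represent $\hat W=\sum_lw_lw_l'$, which is never formed.
4. Compute $\beta_l=2w_l'\hat Bw_l$ and $\beta=\sum_l\beta_l$.

*Pack$(v)$* looks for $X$ with $T(X)\preceq B$ and $v'T(X)v$ large. Put $u_i=A_i'v$, omit the blocks with $u_i=0$, and let $H_i=\{z\in\mathbb R^r:u_i'z=1\}$. A measure $\mu$ on the disjoint union of these hyperplanes defines $X\in\mathcal X$ with blocks $\int_{H_i}zz'\,d\mu$. Its total mass equals $v'T(X)v$. We use the measure whose density on $H_i$ is

$$a\,(2\pi N)^{-(r-1)/2}\exp(2\tau-z'Q_iz), \tag{6}$$

which is a point mass when $r=1$. With $h_i=1/(u_i'Q_i^{-1}u_i)$ and $z_i=h_iQ_i^{-1}u_i$, Gaussian integration gives

$$\mu(H_i)=a\,e^{2\tau-h_i}\det\big(2NQ_i|_{u_i^\perp}\big)^{-1/2},\qquad
\int_{H_i}zz'\,d\mu=\mu(H_i)\Big(z_iz_i'+\frac{Q_i^{-1}-z_iz_i'/h_i}{2}\Big). \tag{7}$$

Here $Q_i|_{u_i^\perp}$ is the compression of $Q_i$ to $u_i^\perp$. The routine is as follows.

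1. Set $Q_i=I/(2N)$, $\tau=0$, $\bar X=0$ and $\bar m=0$.
2. Call Probe$(T(\bar X)-c\bar mB)$. Add $k^{-6}A_i'\hat WA_i$ to each $Q_i$, and add $k^{-6}\beta$ to $\tau$.
3. Add the mass of the measure (6) to $\bar m$, and add its matrix $X$ to $\bar X$.
4. If $\bar m\ge k$, return $\bar X/(2c\bar m)$. Otherwise go to step 2.

*Refine* starts from $Z=0$ and repeats the following for $j=1,\dots,8kK^2$.

1. Call Probe$(Z)$ and choose $l$ with the largest $\beta_l$.
2. Set $X^{(j)}=\text{Pack}\big(w_l\sqrt{3\chi/\beta_l}\big)$.
3. Add $\big(2B/K-T(X^{(j)})\big)/(8K)$ to $Z$.

It returns the average of the matrices $T(X^{(j)})$.

Phase I starts from $R_0=AA'$. For $\ell=1,\dots,\lceil\log_2\rho\rceil$, it obtains $R_\ell$ by running Refine with $\lambda=2^{-\ell}$ and $R=R_{\ell-1}/2$. Its output is half of the last matrix. If Pack exceeds $k^8$ rounds, or an operation is undefined, the algorithm gives up and outputs zero. We pad Phase I to a fixed duration of $t_1$ samples.

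**Phase II.** Suppose that $R\preceq\Phi\preceq K_1R$ with $K_1\ge2$. After the Phase I above we take $K_1=2K$. Let $t_R$ be the time, in samples, allotted to one solve with $R$ and a few vector operations. Put

$$\xi=\delta/20,\qquad n_0=\lceil t_R/\xi+2K_1\nu/\xi^2\rceil.$$

Starting from $\tilde\theta_0=0$, cycle $j$ reads $n_0$ samples and sets

$$\tilde\theta_j=\tilde\theta_{j-1}+(K_1R)^{-1}\frac1{n_0}\sum_t\big(y_t-\tilde\theta_{j-1}'\phi_t\big)\phi_t. \tag{8}$$

If $J$ cycles are complete at time $t$, let $J_0$ be the largest power of two not exceeding $\xi J$. The estimate $\theta_t$ is the average of $\tilde\theta_{J_0},\dots,\tilde\theta_{J-1}$, and is zero while $\xi J<1$. It is enough to store the running sum and its values at the last $O(\log(2/\xi))$ powers of two.

## III. THEORY

The analysis uses three assumptions.

**Assumption 1** The pairs $(\phi_t,y_t)$ are i.i.d. with finite second moments, and $\Phi$ is nonsingular. With $\theta_*=\Phi^{-1}\mathbb E[y\phi]$ and $\varepsilon=y-\theta_*'\phi$,

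$$\mathbb E\big[(\phi'\Phi^{-1}\phi)\,\phi\phi'\big]\preceq\nu\Phi,\qquad\mathbb E\big[\varepsilon^2\phi\phi'\big]\preceq\sigma^2\Phi,$$

where $\nu$ is known.

**Assumption 2** Condition (3) holds with known $A$, $r$, $\rho$ and $\chi$. Products with $A$ and $A'$ take at most $\gamma$ operations and $O(\gamma)$ storage, where $\gamma\ge N$.

**Assumption 3** Computation is exact. Real arithmetic operations, comparisons, square roots, exponentials and standard normal draws have unit cost.

*Remarks:*

1) The constant $\nu$ is the statistical condition number of [10]. It is unchanged by invertible linear maps of the input, so it does not restrict the eigenvalue spread. Always $\nu\ge d$, and zero-mean Gaussian inputs have $\nu=d+2$. If $\mathbb E(v'\phi)^4\le C(v'\Phi v)^2$ for all $v$ (bounded kurtosis), the Cauchy–Schwarz inequality allows $\nu=Cd$.
2) Model (1) is not needed, except for the comparison with (2).
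3) Assumption 2 allows $N>d$. The sources behind the input cannot then be recovered from it, and $X_*$ need not be identifiable.
4) No claim is made about rounding errors. In particular, the finite termination of the conjugate gradient method depends on Assumption 3.

### A. Convergence Analysis

**Theorem 1** Let Assumptions 1–3 hold, let $\delta\in(0,1)$, and put $t_0=(\nu+\gamma)k^{70}$ with $k$ as in (4). The algorithm performs $O(d)$ operations on every sample and stores $O(k\gamma)$ numbers. There is an event $\mathcal G$ of probability at least $1-\delta$, determined by Phase I, such that for all $t\ge t_0$,

$$\mathbb E\big[(\theta_t-\theta_*)(\theta_t-\theta_*)'\,\big|\,\mathcal G\big]\preceq\Big(\frac{(1+\delta)\sigma^2}{t}+e^{-t/t_0}\,\theta_*'\Phi\theta_*\Big)\Phi^{-1}. \tag{9}$$

The proof uses five lemmas. The first four concern a stage in which (5) holds.

The routines are equivariant under the substitutions $\phi\to R^{-1/2}\phi$, $A\to R^{-1/2}A$ and $w\to R^{1/2}w$. We may therefore assume in these lemmas that $R=I$, so that $I\preceq B\preceq2KI$. With $X_\lambda=X_*+\lambda I$, condition (3) gives

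$$T(X_\lambda)\preceq B\preceq\chi T(X_\lambda),\qquad\operatorname{tr}X_\lambda\le2N,\qquad AA'\preceq\rho B. \tag{10}$$

It also gives $d\le N$. We enlarge $C_0$ whenever a numerical inequality requires it. Call $Z=\pm T(X)+bB$ *admissible* if $\|Z\|\le k^6$ and $|b|\le k^6$.

**Lemma 1** Let $Z$ be admissible and put $W=e^Z/\operatorname{tr}e^Z$. Given the past, the following holds with probability at least $1-k^{-16}$. For all $l$ we have $w_l'Bw_l\le\beta_l\le3w_l'Bw_l$, and for all $Y\in T(\mathcal X)\cup\{B\}$,

$$\langle\hat W,Y\rangle\le64\langle W,Y\rangle+k^{-8}\|Y\|,\qquad\langle W,Y\rangle\le64\langle\hat W,Y\rangle+k^{-8}\|Y\|. \tag{11}$$

We then say that the probe *succeeds*. A successful probe satisfies

$$1\le\langle\hat W,B\rangle\le\beta\le6K,\qquad\langle W,B\rangle/65\le\beta\le200\langle W,B\rangle. \tag{12}$$

**Proof** Put $G=I+Z/(2q)$. Since $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$, and $q\ge\|Z\|^2$,

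$$e^{-1/2}e^Z\preceq G^{2q}\preceq e^Z.$$

*Exact products.* Let $w_l^\circ$ be $G^q$ applied to the $l$th initial vector. These vectors are independent with law $N(0,G^{2q})$. Put $W^\circ=\sum_lw_l^\circ w_l^{\circ\prime}/(k\operatorname{tr}e^Z)$.

The singular values of a standard Gaussian $k\times r$ matrix lie within $\sqrt r+x$ of $\sqrt k$, except with probability $2e^{-x^2/2}$ [7, Theorem II.13]. Take $x=\sqrt k/8$ and note that $r\le k/64$. The empirical second moment of $k$ centered Gaussian vectors of dimension at most $r$ then lies between one half and twice their covariance.

Apply this to the vectors $A_i'w_l^\circ$ for each block, and to the coordinate of $w_l^\circ$ along each vector of an eigenbasis of $B$. Except with probability $4Ne^{-k/128}$, we obtain

$$\tfrac14\langle W,Y\rangle\le\langle W^\circ,Y\rangle\le2\langle W,Y\rangle\quad\text{for all }Y\in T(\mathcal X)\cup\{B\}. \tag{13}$$

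*Sampling errors.* Define $\mathcal N(C)=\mathbb E[\phi\phi'C\phi\phi']$. Since $\Phi\preceq2KI$, Assumption 1 gives $\mathcal N(I)\preceq4K^2\nu I$. For $C\succeq0$ and every Schatten norm,

$$\|\mathcal N(C)\|_p\le4K^2\nu\|C\|_p,\qquad1\le p\le\infty. \tag{14}$$

To see this, let $(f_i)$ and $(g_j)$ be orthonormal eigenbases of $\mathcal N(C)$ and $C$. The matrix with entries $\mathbb E[(\phi'f_i)^2(\phi'g_j)^2]$ maps the eigenvalues of $C$ to those of $\mathcal N(C)$. Its row and column sums are at most $4K^2\nu$, and hence so is its norm on $\ell_p$.

Let $w^{(s)}$ be one of the probe vectors after $s$ steps, and let $E_s$ be the second moment matrix of $w^{(s)}-G^sw^{(0)}$. The batch errors are martingale differences and $|b|\le q$. Therefore

$$\mathbb E[w^{(s)}w^{(s)\prime}]=G^{2s}+E_s,\qquad E_{s+1}\preceq GE_sG+\frac{\mathcal N(G^{2s}+E_s)}{4n}.$$

We measure $E_s$ in a norm that changes with $s$. Put $\alpha=(\operatorname{tr}G^{2q})^{1/q}$ and $x_s=\|E_s\|_{q/s}/\alpha^s$, so that $x_0=0$. We have $\|G^{2s}\|_{q/s}=\alpha^s$, and $\alpha\ge d^{1/q}/4$ because $G\succeq I/2$. Hölder's inequality gives

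$$\|GE_sG\|_{q/(s+1)}\le\alpha\|E_s\|_{q/s},\qquad\|C\|_{q/(s+1)}\le d^{1/q}\|C\|_{q/s}.$$

Together with (14), these imply $x_{s+1}\le x_s+(4K^2\nu/n)(1+x_s)$. Hence $x_q\le8qK^2\nu/n\le8k^{-25}$, which gives $\operatorname{tr}E_q\le8k^{-25}\operatorname{tr}e^Z$. By Markov's inequality, except with probability $256k^{-17}$,

$$\frac{\sum_l\|w_l^{(q)}-w_l^\circ\|^2}{k\operatorname{tr}e^Z}\le\eta:=\frac{k^{-8}}{32}.$$

*Normalization.* Define $W^1$ in the same way as $W^\circ$, using the vectors $w_l^{(q)}$. For $Y\succeq0$, the square roots of $\langle W^1,Y\rangle$ and $\langle W^\circ,Y\rangle$ differ by at most $\sqrt{\eta\|Y\|}$. Since $I=R\in T(\mathcal X)$, (13) gives $1/16\le\operatorname{tr}W^1\le4$. Now $\hat W=W^1/\operatorname{tr}W^1$, so for $Y$ as in (13),

$$\langle\hat W,Y\rangle\le64\langle W,Y\rangle+32\eta\|Y\|,\qquad\langle W,Y\rangle\le32\langle\hat W,Y\rangle+8\eta\|Y\|.$$

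This proves (11).

Assumption 1 implies $\mathbb E(\phi'w)^4\le\nu(w'\Phi w)^2$. By Chebyshev's inequality, the bounds on the $\beta_l$ fail with probability at most $4k\nu/n$. The three failure probabilities sum to at most $k^{-16}$. Finally, (12) follows from these bounds, from (11) with $Y=B$, and from $\operatorname{tr}W=\operatorname{tr}\hat W=1$. ∎

The next lemma is the usual estimate for matrix multiplicative weights.

**Lemma 2** Let $Z$ be symmetric, $W=e^Z/\operatorname{tr}e^Z$ and $0\preceq U,V\preceq I/4$. Then

$$\log\operatorname{tr}e^{Z+U-V}\le\log\operatorname{tr}e^Z+\tfrac12\langle W,3U-V\rangle.$$

**Proof** We have $(U-V)^2\preceq2U^2+2V^2\preceq(U+V)/2$. Since $e^x\le1+x+x^2$ on $[-1,1]$, it follows that $e^{U-V}\preceq I+(3U-V)/2$. Now apply the Golden–Thompson inequality $\operatorname{tr}e^{Z+\Delta}\le\operatorname{tr}(e^Ze^\Delta)$. ∎

**Lemma 3** Suppose that $v'Bv\ge\chi$ and that every admissible probe succeeds. Then Pack$(v)$ makes only admissible probes and stops within $k^8$ rounds. Its output satisfies $T(X)\preceq B$ and $v'T(X)v=1/(2c)$.

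**Proof** Let $\mu_s$ be the measure (6) after round $s$, with mass $m_s$ and matrix $X_s$. The index $s=0$ refers to the initial values of $Q_i$ and $\tau$. Let $\bar X_s$ and $\bar m_s$ be the sums over rounds $1,\dots,s$, and put $Z_s=T(\bar X_s)-c\bar m_sB$. In this proof $W_s$, $\hat W_s$ and $\beta^{(s)}$ belong to the probe of $Z_{s-1}$. On $H_i$,

$$d\mu_s=\exp\big(k^{-6}(2\beta^{(s)}-z'A_i'\hat W_sA_iz)\big)\,d\mu_{s-1}. \tag{15}$$

Initially $\mu_0(H_i)=ae^{-h_i}$ and $\|z_i\|^2=2Nh_i$, and the covariance on $u_i^\perp$ is $NI$. Since $2he^{-h}\le1$, we get $X_0\preceq aNI$. By (10),

$$T(X_0)\preceq k^{-7}B,\qquad m_0\le k^{-7}.$$

*Upper bound.* We show by induction that $Z_s\preceq kI$ for every round $s\le k^8$ that is executed. Suppose that this holds before round $s$. Since $\bar m_{s-1}<k$, the matrix $Z_{s-1}$ is admissible and $T(\bar X_{s-1})\preceq2ckB$.

By (12) and (15), $\mu_j\le(1+24k^{-4})\mu_{j-1}$ for $j\le s$. Summing the increments gives

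$$X_s\preceq2X_0+24k^{-4}\bar X_{s-1},\qquad m_s\le2m_0+24k^{-4}\bar m_{s-1}.$$

Since $\|B\|\le2k^2$, both $T(X_s)$ and $cm_sB$ have norm $O(c/k)$, and hence at most $1/4$. Lemma 2 and (11) now give

$$\log\operatorname{tr}e^{Z_s}\le\log d+1+\sum_{j\le s}\Big(96\langle\hat W_j,T(X_j)\rangle-\frac c2\,m_j\langle W_j,B\rangle\Big). \tag{16}$$

Solve (15) for $d\mu_{j-1}$, use $e^x\ge1+x$, and integrate. This yields

$$m_{j-1}\ge m_j+k^{-6}\big(\langle\hat W_j,T(X_j)\rangle-2\beta^{(j)}m_j\big).$$

Summing over $j$ and using (12),

$$\sum_{j\le s}\langle\hat W_j,T(X_j)\rangle\le\frac1k+400\sum_{j\le s}m_j\langle W_j,B\rangle.$$

Because $96\cdot400<c/2$, the right side of (16) is at most $\log d+2\le k$. This completes the induction.

*Termination.* By the Cauchy–Schwarz inequality, $Q_i\succeq h_iu_iu_i'$. Let $X_{\lambda,i}$ be the blocks of $X_\lambda$. After any round, (10) and (12) give

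$$\sum_ih_i\,u_i'X_{\lambda,i}u_i\le\sum_i\langle Q_i,X_{\lambda,i}\rangle\le1+k^{-6}\sum_j\langle\hat W_j,B\rangle\le1+\tau.$$

On the other hand, $\sum_iu_i'X_{\lambda,i}u_i=v'T(X_\lambda)v\ge1$. Thus some block has $h_i\le1+\tau$.

We also have $\|A_i'\hat W_jA_i\|\le\langle\hat W_j,AA'\rangle\le\rho\beta^{(j)}$, so $\|2NQ_i\|\le1+2N\rho\tau$. By (7),

$$m_s\ge a\,e^{\tau-1}(1+2N\rho\tau)^{-r/2}.$$

If round $k^8$ is reached, then $\tau\ge k^2$. By (4) the right side then exceeds $k$, so the routine stops.

When it stops, $\bar m\ge k$. Hence $T(\bar X)\preceq c\bar mB+kI\preceq2c\bar mB$, while $v'T(\bar X)v=\bar m$. ∎

**Lemma 4** If every admissible probe succeeds, then Refine makes only admissible probes, and its output $R^+$ satisfies $R^+\preceq B\preceq KR^+$.

**Proof** We proceed by induction on the round. Round $j$ adds $U-V$ to $Z$, where $U=B/(4K^2)$ and $V=T(X^{(j)})/(8K)$.

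If the probe in this round is admissible, the vector passed to Pack satisfies $v'Bv\ge\chi$. Lemma 3 then gives $T(X^{(j)})\preceq B$, and so $0\preceq U,V\preceq I/4$. Over $8k^5$ rounds, $\|Z\|$ stays at most $2k^5$ and the coefficient of $B$ stays at most $2k$. Hence the next probe is admissible too.

By Lemma 3 and the choice of $l$,

$$\langle\hat W,T(X^{(j)})\rangle\ge w_l'T(X^{(j)})w_l=\frac{\beta_l}{6c\chi}\ge\frac{\beta}{6c\chi k}.$$

Inequality (11) holds for all $X\in\mathcal X$ at once, so it applies to $X^{(j)}$. With (12), it gives

$$64\langle W,T(X^{(j)})\rangle\ge\frac\beta{6c\chi k}-2k^{-6}\ge\frac{\beta}{7c\chi k}\ge\frac{\langle W,B\rangle}{455c\chi k}.$$

By (4), $\langle W,T(X^{(j)})\rangle\ge6\langle W,B\rangle/K$. This says that $\langle W,3U-V\rangle\le0$, so $\operatorname{tr}e^Z$ never increases, by Lemma 2. At the end,

$$2kB-kKR^+=Z\preceq(\log d)I\preceq kB.$$

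Thus $B\preceq KR^+$. The inequality $R^+\preceq B$ follows by averaging. ∎

We now return to the original coordinates.

**Lemma 5** Let Assumption 1 hold. Suppose that Phase II starts at time $t_1$ with a fixed matrix satisfying $R\preceq\Phi\preceq K_1R$. Then its estimates satisfy the bound (9) for all $t\ge t_0$, whenever

$$t_0\ge t_1/\xi+16K_1^3n_0/\xi^2.$$

**Proof** This is the averaging argument of [17], with explicit constants. Put $e_j=\Phi^{1/2}(\tilde\theta_j-\theta_*)$ and $H=\Phi^{1/2}(K_1R)^{-1}\Phi^{1/2}$. Then $I/K_1\preceq H\preceq I$, and (8) becomes

$$e_j=(I-H)e_{j-1}+H(\zeta_j+\psi_j). \tag{17}$$

Here $\zeta_j$ is the batch mean of $\Phi^{-1/2}\phi\varepsilon$, and $\psi_j=(I-\Phi^{-1/2}\hat\Phi\Phi^{-1/2})e_{j-1}$. Both are martingale differences. With $p_j=\|\mathbb E[e_je_j']\|$, Assumption 1 gives

$$\mathbb E[\zeta_j\zeta_j']\preceq\frac{\sigma^2}{n_0}I,\qquad\mathbb E[\psi_j\psi_j']\preceq\frac{\nu p_{j-1}}{n_0}I.$$

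Since $K_1\ge2$ and $n_0\ge4K_1\nu$,

$$p_j\le\Big(\big(1-\tfrac1{K_1}\big)^2+\frac{2\nu}{n_0}\Big)p_{j-1}+\frac{2\sigma^2}{n_0}\le\Big(1-\frac1{K_1}\Big)p_{j-1}+\frac{2\sigma^2}{n_0}.$$

For $j\ge J_0$ we therefore have

$$\sqrt{p_j}\le\Delta:=e^{-J_0/(2K_1)}\|e_0\|+\sigma\sqrt{2K_1/n_0}.$$

Put $m=J-J_0$ and $\bar e=\Phi^{1/2}(\theta_t-\theta_*)$. Summing (17) gives

$$m\bar e=H^{-1}(e_{J_0}-e_J)+\sum_{j=J_0+1}^J(\zeta_j+\psi_j).$$

Hence, for every unit vector $x$,

$$\big(\mathbb E(x'\bar e)^2\big)^{1/2}\le\frac\sigma{\sqrt{n_0m}}+\Delta\Big(\frac{2K_1}m+\sqrt{\frac\nu{n_0m}}\Big).$$

Now $J=\lfloor(t-t_1)/(n_0+t_R)\rfloor$ and $t_R\le\xi n_0$. For $t\ge t_0$ this implies

$$n_0m\ge(1-3\xi)t,\qquad m\ge8K_1^3/\xi^2,\qquad J_0/K_1\ge t/t_0.$$

The preceding bound is therefore at most

$$\frac{(1+2\xi)\sigma}{\sqrt{(1-3\xi)t}}+\xi e^{-t/(2t_0)}\|e_0\|.$$

Square it, using $(u+v)^2\le(1+\xi)u^2+(1+1/\xi)v^2$. Since $(1+\xi)(1+2\xi)^2/(1-3\xi)\le1+\delta$ and $\|e_0\|^2=\theta_*'\Phi\theta_*$, we obtain (9). ∎

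**Proof of Theorem 1** Whether a sample is read depends only on the past, so the samples that are read are i.i.d.

Phase I has at most $k$ stages and makes at most $k\cdot8k^5(k^8+1)\le16k^{14}$ probes. Let $\mathcal G$ be the event that every admissible probe made under (5) succeeds. By Lemma 1, $\mathbb P(\mathcal G)\ge1-16k^{-2}\ge1-\delta$.

Write $B_\ell=\Phi+2^{-\ell}AA'$. By (3), $R_0\preceq B_0\preceq KR_0$. Since $B_{\ell-1}/2\preceq B_\ell\preceq B_{\ell-1}$, Lemma 4 shows inductively that, on $\mathcal G$, every stage satisfies (5) and $R_\ell\preceq B_\ell\preceq KR_\ell$. At the last stage $\Phi\preceq B_\ell\preceq2\Phi$. Thus the output satisfies $R\preceq\Phi\preceq2KR$.

Each probe uses $O(kq)$ batches and solves, so Phase I uses $O(k^{27})$ of each. A batch takes $O(\nu k^{41})$ samples and a solve takes $O(k\gamma)$. The block computations cost only $O(k^2\gamma)$ operations per probe. Hence $t_1=O((\nu+\gamma)k^{68})$.

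Also $1/\xi\le k$ and $n_0=O((\nu+\gamma)k^4)$. Lemma 5, applied conditionally on Phase I, gives (9). The algorithm stores $O(1)$ block-diagonal matrices, $O(k)$ vectors and the workspace for $A$, which is $O(k\gamma)$ numbers in all. ∎

### B. A Discussion on the Convergence Rate

Inequality (9) is a matrix inequality. Comparing it with (2), the algorithm matches RLS within a factor $1+\delta$, apart from the exponential term, in prediction error, in Euclidean error and in each single direction. That term falls by a factor $e$ every $t_0$ samples, and $t_0$ depends on the spread $\rho$ only through $\log\rho$.

A time constant of order $d$ is unavoidable with $o(d^2)$ bits of memory, even for noiseless data with $\Phi=I$ [16]. That result counts bits rather than real numbers, so the comparison is only indicative.

Two parts of the proof go beyond the framework of [11]. The first is Lemma 1. A probe must find a single bad direction among $d$, although each product has only polylogarithmic relative accuracy. The varying Schatten norm shows that fourth moments suffice for this.

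The second is Lemma 3. The width-independent packing methods of [1], [21] keep one weight for each element of a finite dictionary. A grid of frequencies fine enough to resolve sharp spectral lines would have size polynomial in $\kappa$. We instead use exponential weights on a continuum, which remain Gaussian under quadratic losses, as in [19]. Placing them on the hyperplanes $H_i$ makes their mass equal to the objective.

## IV. STATIONARY INPUTS

In this section, known bounds $\lambda_-I\preceq\Phi\preceq\lambda_+I$ are given. We put $\kappa=\lambda_+/\lambda_-$ and assume $\kappa\ge4$ and $d\ge3$. After scaling, $\lambda_+=1$.

A preconditioner that is diagonal in the Fourier basis is not enough for these inputs. For example, up to scaling take $\Phi_{jl}=\cos(\pi(j-l)/d)+\lambda\mathbf 1_{j=l}$, whose spread is $\kappa=1+d/(2\lambda)$. Summing a geometric series shows that $f^*\Phi f\ge1/(2d)$ for every unit vector $f$ of the discrete Fourier basis. Every circulant $C\succeq\Phi$ therefore satisfies $C\succeq I/(2d)$. Since $\lambda$ is an eigenvalue of $\Phi$, the spread after any circulant preconditioning is at least $1/(2d\lambda)=(\kappa-1)/d^2$.

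### A. A One-Dimensional Problem

For Gaussian signals on a line, Refine can be replaced by one step of Anderson's scoring method [3].

**Theorem 2** Fix $\delta\in(0,1)$ and let Assumptions 1 and 3 hold. Suppose that $\phi_t\sim N(0,\Phi)$, where $\Phi$ is Toeplitz and satisfies the known eigenvalue bounds. There is an algorithm with $O(d)$ operations per sample and $O(d)$ storage for which (9) holds for all $t\ge t_0$, with $\mathbb P(\mathcal G)\ge1-\delta$ and

$$t_0=O\big((d+\log\log\kappa)\log d\,\log\kappa\big).$$

The implied constants depend only on $\delta$.

**Proof** Let $B_\ell=\Phi+2^{-\ell}I$ for $0\le\ell\le\lceil\log_2\kappa\rceil$. We maintain Toeplitz matrices with $R_\ell\preceq B_\ell\preceq2R_\ell$, starting from $R_0=I$.

Given $R=R_{\ell-1}$, we have $R/2\preceq B_\ell\preceq2R$. Take a batch of $n$ samples, with $n$ chosen below. Let $Y$ be the orthogonal projection of $\hat\Phi$ onto the $d$-dimensional space of symmetric Toeplitz matrices, in the norm $\|M\|_R=\|R^{-1/2}MR^{-1/2}\|_F$. Set $R_\ell=\frac34(Y+2^{-\ell}I)$.

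*Accuracy.* The matrix $Y-\Phi$ is the projection of $\hat\Phi-\Phi$. Its inner product with a fixed Toeplitz matrix of unit norm is an average of $n$ independent centered quadratic forms in standard normal vectors. The matrix of each form has Frobenius norm at most 2. By Bernstein's inequality, the average exceeds $1/12$ with probability at most $e^{-c'n}$, for an absolute constant $c'>0$.

A $1/2$-net of the unit sphere has at most $5^d$ points. Hence $\|Y-\Phi\|_R\le1/6$, except with probability $5^de^{-c'n}$. On this event $\pm(Y-\Phi)\preceq B_\ell/3$, which gives $R_\ell\preceq B_\ell\preceq2R_\ell$. A batch size $n=O(d+\log\log\kappa)$ makes the total failure probability at most $\delta$.

*Cost.* Levinson's algorithm finds the first column $x$ of $R^{-1}$ with $O(d^2)$ operations and $O(d)$ storage. Let $L(x)$ be the lower triangular Toeplitz matrix with first column $x$, and put $\check x=(0,x_d,\dots,x_2)'$. The Gohberg–Semencul formula [9] states that

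$$R^{-1}=\big(L(x)L(x)'-L(\check x)L(\check x)'\big)/x_1.$$

Thus $R^{-1}$ can be applied in $O(d\log d)$ operations by the fast Fourier transform (FFT).

Let $\mathcal S(M)$ list the inner products of $M$ with the standard basis of the symmetric Toeplitz matrices. These are sums along diagonals of $M$. The normal equations for $Y$ are

$$\mathcal S(R^{-1}YR^{-1})=\mathcal S(R^{-1}\hat\Phi R^{-1}).$$

The right side is obtained from the autocorrelations of the vectors $R^{-1}\phi_t$, at a cost of $O(d\log d)$ for each sample read.

For the left side, note that the $l$th diagonal of $L(x)L(x)'$ sums to $\sum_j(d+1-j-l)x_jx_{j+l}$, which is a correlation. So $\mathcal S(R^{-1})=f(x)$, where $f$ consists of two correlations and a division by $x_1$. Differentiating this identity in a Toeplitz direction $Y$ gives

$$\mathcal S(R^{-1}YR^{-1})=Df(x)\,[R^{-1}Yx].$$

This costs $O(d\log d)$ operations. The conjugate gradient method therefore solves the positive definite normal equations with $O(d^2\log d)$ operations and $O(d)$ storage.

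At $O(d)$ operations per arriving sample, a stage lasts $O(n\log d)$ samples. Half of the last matrix satisfies $R\preceq\Phi\preceq4R$. Lemma 5, with $K_1=4$, $\nu=d+2$ and $t_R=O(d)$, completes the proof. ∎

### B. Higher-Dimensional Problems

The preceding proof relies on an inversion formula special to Toeplitz matrices. Theorem 1 needs only fast multiplication, and it does not need Gaussian inputs.

Let $x_1,\dots,x_d\in[0,S)^D$ be known points, and suppose that

$$\Phi_{jl}=\int_{[-\pi,\pi]^D}\cos\big(\omega'(x_j-x_l)\big)\,dF(\omega) \tag{18}$$

for an unknown finite measure $F$. By Herglotz's theorem, (18) holds for every second-order stationary field on $\mathbb Z^D$ observed at integer points. It also holds for stationary fields band-limited to $[-\pi,\pi]^D$ and observed at arbitrary points. The measure $F$ may have atoms and gaps.

**Theorem 3** Fix $D$ and $\delta\in(0,1)$. Let Assumptions 1 and 3 hold with $\nu=O(d)$. Suppose that $\Phi$ satisfies the known eigenvalue bounds and (18), with $S^D=O(d)$. Then the algorithm of Section II, with a suitable $A$, performs $O(d)$ operations per sample and satisfies (9) for all $t\ge t_0$, with $\mathbb P(\mathcal G)\ge1-\delta$. Both $t_0$ and the storage are $O\big(d\,(\log d\kappa)^{O(D)}\big)$.

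**Proof** We verify Assumption 2 by expanding around the FFT frequencies, as in [2]. We may take $S$ to be a power of two. Let $g_j$ be the coordinatewise integer part of $x_j$, and put $s_j=(g_j/S,\;x_j-g_j)\in[0,1]^{2D}$.

For a frequency $\omega$, let $m\in\mathbb Z^D$ be nearest to $S\omega/(2\pi)$, and put $\vartheta=(S\omega-2\pi m,\;\omega)$. Then $\|\vartheta\|_\infty\le\pi$ and

$$e^{\mathrm i\omega'x_j}=e^{2\pi\mathrm i\,m'g_j/S}\,e^{\mathrm i\vartheta's_j}.$$

Replace the last factor by its Taylor polynomial $\sum_{|\alpha|<p}(\mathrm i\vartheta)^\alpha s_j^\alpha/\alpha!$. The error is at most $(2\pi D)^p/p!$, which is below $1/(12d\kappa)$ for some $p=O(\log d\kappa)$. The absolute values of the coefficients sum to at most $e^{2\pi D}$.

For each $m$ modulo $S$, let $A_m^\circ$ have the columns

$$\big(s_j^\alpha\cos(2\pi m'g_j/S)\big)_j,\qquad\big(s_j^\alpha\sin(2\pi m'g_j/S)\big)_j,\qquad|\alpha|<p.$$

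Let $A^\circ$ consist of these blocks. Then $r\le2p^{2D}$ and $N=rS^D$. Products with $A^\circ$ and its transpose take $O(r)$ FFTs, so $\gamma=O(rd\log d)$.

The real and imaginary parts of the approximation to $(e^{\mathrm i\omega'x_j})_j$ have the form $A_m^\circ z_1$ and $A_m^\circ z_2$, where $\|z_1\|^2+\|z_2\|^2\le b:=2e^{4\pi D}$. Define block $m$ of $X^\circ$ as the $F$-integral of $z_1z_1'+z_2z_2'$ over the frequencies assigned to that block. The mass of $F$ is $\Phi_{11}\le1$. Hence

$$0\preceq X^\circ\preceq bI,\qquad\|\Phi-A^\circ X^\circ A^{\circ\prime}\|\le\frac{3d}{12d\kappa}=\frac1{4\kappa}.$$

The entries of $A^\circ$ have absolute value at most one, so $\|A^\circ\|^2\le dN$. With $X^1=X^\circ+I/(4\kappa dN)$, it follows that

$$\tfrac34\Phi\preceq A^\circ X^1A^{\circ\prime}\preceq\tfrac32\Phi.$$

Thus (3) holds with

$$A=\sqrt{2(b+1)/3}\,A^\circ,\qquad X_*=X^1/(b+1),\qquad\chi=2,\qquad\rho=4\kappa dN(b+1).$$

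Since $k=O((\log d\kappa)^{2D})$, Theorem 1 gives the result. ∎

## V. CONCLUSIONS

The aim of [20] can be met, up to logarithmic factors in the transient, without any relation between consecutive inputs. Under a fourth-moment condition and in exact arithmetic, it is enough that the dispersion matrix be generated from small unknown blocks by a known fast transform. This includes independent snapshots of stationary signals on grids of $O(d)$ points in any fixed dimension.

The constants and exponents in Theorem 1 have not been optimized, and the general algorithm is not practical as stated. The algorithm of Theorem 2 is much simpler, but we have not tested it. A finite-precision analysis remains to be done, as does the extension to Markov inputs and to tracking proposed in [20].
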